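\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rA}{\mathcal{A}}
\newcommand{\rF}{\mathcal{F}}
\newcommand{\rL}{\mathcal{L}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\smallskip\underline{\it #1.}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Finite swarms find Nash equilibria that the mean-field limit misses:\\ global convergence of a consensus-based algorithm for multiplayer games}
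\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} The consensus-based algorithm of \cite{CHQ} is known to find the Nash equilibrium of a non-convex game when the players are weakly coupled, and \cite{HW} transfers this guarantee from the mean-field law to $N$ particles. We show that the particle system needs neither weak coupling nor any stability of the equilibrium. We consider games with unique, bounded, Lipschitz and well-separated best responses, isotropic noise in dimension $d\ge2$, and $\kappa:=2\lambda/\sigma^2+1-d>0$. The unmodified algorithm reaches an equilibrium of every such two-player game by time $N^{\kappa+o(1)}$. If $(M-2)\kappa<1$, it reaches an equilibrium of almost every $M$-player game with smooth best responses by time $N^{(M-1)\kappa+o(1)}$. The work is done by rare particles at distance of order $N$, which the mean-field limit does not see. When the best-response dynamics is trapped, the mean-field law stays away from all equilibria forever, and the exponent $\kappa$ for two players is sharp.

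\section{Introduction}

\subsection{CBO for multiplayer games}

In a game with $M\ge2$ players, player $m\in[M]:=\{1,\dots,M\}$ chooses $x_m\in\RR^d$ and pays $\rE_m(x_m;x_{-m})$, where $x_{-m}$ lists the choices of the others. A profile $x^*$ is a Nash equilibrium if each $x_m^*$ is a global minimizer of $\rE_m(\,\cdot\,;x^*_{-m})$. For non-convex costs that can only be evaluated, Chenchene, Huang and Qiu \cite{CHQ} proposed to compute equilibria by a multi-species version of consensus-based optimization (CBO) \cite{PTTM,CCTT}.

Each player owns a swarm of $N$ particles. The player announces the plain average of the swarm to the opponents, and uses their announcements to form a weighted average, the consensus point:
\[
\rho^{m,N}_t:=\frac1N\sum_{i=1}^N\delta_{X^{m,i}_t},\qquad
\bM^m_t:=\frac1N\sum_{i=1}^NX^{m,i}_t,\qquad
c^m_t:=\frac{\int x\,e^{-\alpha\rE_m(x;\bM_t^{-m})}\diff\rho^{m,N}_t(x)}{\int e^{-\alpha\rE_m(x;\bM_t^{-m})}\diff\rho^{m,N}_t(x)}.
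\]
With isotropic noise, the particles solve
\begin{equation}\label{CBO}\tag{CBO}
\diff X^{m,i}_t=-\lambda(X^{m,i}_t-c^m_t)\diff t+\sigma|X^{m,i}_t-c^m_t|\diff B^{m,i}_t .
\end{equation}
Here $\lambda,\sigma,\alpha>0$, and the $d$-dimensional Brownian motions $B^{m,i}$ and the initial positions $X_0^{m,i}\sim\rho_0^m$ are all independent. The mean-field dynamics is
\begin{equation}\label{MF}\tag{MF CBO}
\diff\overline X^m_t=-\lambda(\overline X^m_t-\overline c^m_t)\diff t+\sigma|\overline X^m_t-\overline c^m_t|\diff B^m_t ,
\end{equation}
where $\overline c^m_t$ is formed in the same way from the laws $\overline\rho^m_t$ of $\overline X^m_t$ and their means $\overline\bM^m_t$. We stop the algorithm when all swarms have reached consensus up to a tolerance $\delta$, that is, at the observable time
\begin{equation}\label{tau}
\tau_\delta:=\inf\Big\{t\ge0:\ \max_{m\in[M]}\frac1N\sum_{i=1}^N|X^{m,i}_t-c^m_t|\le\delta\Big\}.
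\end{equation}

\subsection{Motivation}

The existing analysis has two parts. First, \cite[Theorem 2.3]{CHQ} shows, for anisotropic noise and by the method of \cite{FKR}, that the mean-field law is close to the equilibrium at some finite time if $\alpha$ is large. It requires the best responses to have a Lipschitz constant below $1/(16\sqrt M)$, so the joint best-response map is a strong contraction. Second, Huang and Warnett \cite{HW}, building on \cite{GHV}, prove well-posedness and a quantitative mean-field limit on bounded time intervals. Related results for zero-sum problems are in \cite{HQR,HW2}. Mean-field limits that are uniform in time were obtained for a single objective in \cite{GHKV} and for saddle point problems in \cite{BDEZ}, in both cases for $\lambda/\sigma^2$ exponentially large in $\alpha$.

This leaves the question of whether the algorithm finds an equilibrium when the players interact strongly. Best responses may then cycle, and we show that the mean-field law can be caught in the cycle forever. No comparison with \eqref{MF} can therefore give a positive answer. We prove that the answer is positive nevertheless.

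The idea is as follows. The multiplicative noise gives each particle a power tail with index $\kappa+1$, where
\[
\kappa:=\frac{2\lambda}{\sigma^2}+1-d .
\]
As long as a swarm has not collapsed, one of its $N$ particles travels to distance of order $N$ about once in $N^{\kappa}$ units of time. This outlier has negligible weight in the consensus point of its own swarm, so it would be harmless in ordinary optimization. In a game it shifts the announced strategy $\bM^m$ by an amount of order one, and the opponents react. The outlier thus acts as a control, and with positive probability it follows a path that leads all swarms to an equilibrium. Meanwhile the cycling itself keeps the swarms from collapsing. Such excursions of the empirical moments are the events that \cite{HW} must discard as an error term.

Several ingredients have predecessors. Power tails from multiplicative noise go back to Kesten \cite{Kesten}, and were studied for mean-field models in \cite{BM,MCC}. Polynomial exit times, with an exponent that counts the necessary large jumps, are known for systems driven by heavy-tailed noise \cite{IP,RBZ,WR}. For metastable particle systems with additive noise, exit times are instead exponential in $N$ \cite{Mon}. In game theory, random search by dissatisfied players is a known way to design learning rules for finite games \cite{FY,HM2} that avoid the impossibility theorem of \cite{HM1}. Here a search of this kind turns out to be present in an existing algorithm. Finally, \cite{MPV} proves persistent oscillation for mean-field Langevin descent-ascent, which is an analogue of Theorem \ref{thm:trap}(a) for a different equation.

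\subsection{Main Results}

Throughout the paper $d\ge2$ and $\kappa>0$, and each $\rho_0^m$ has full support and a finite moment of order $\kappa+1$. The usual condition $2\lambda>d\sigma^2$ is $\kappa>1$. We make the following assumptions on the costs.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Each $\rE_m$ is locally Lipschitz, and $\rE_m(\,\cdot\,;y)$ has a unique minimizer $b_m(y)$ for every $y$. The maps $b_m$ are Lipschitz, and $|b_m|\le R$ for some $R$.
\item\label{A2} For every $\eta>0$ there are $r\in(0,1]$ and $q>0$ such that, for all $m$ and $y$,
\[
|x-b_m(y)|\le r,\quad|x'-b_m(y)|\ge\eta\quad\Longrightarrow\quad\rE_m(x';y)\ge\rE_m(x;y)+q .
\]
\end{enumerate}
Apart from local Lipschitz continuity, these follow from assumptions (A2)--(A4) of \cite{CHQ}. \emph{No bound is imposed on the Lipschitz constant of $b_m$.} The coefficients of \eqref{CBO} are locally Lipschitz with linear growth, so there is a unique global strong solution, as in \cite[Theorem 1.1]{HW}.

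Write $b(x):=(b_m(x_{-m}))_{m\in[M]}$. The set $\NE$ of Nash equilibria is the set of fixed points of $b$. It is compact, and nonempty by Brouwer's theorem. Consider
\begin{equation}\label{BR}\tag{BR}
\dot z_t=\lambda\big(b(z_t+u_t)-z_t\big).
\end{equation}
For $u=0$ this is the best-response dynamics, and a control $u^m$ distorts the announcement of player $m$. We call a nonempty set $J\subseteq[M]$ a \emph{pilot set} if, from every initial point, \eqref{BR} can be driven arbitrarily close to $\NE$ in finite time by continuous controls with $u^m=0$ for $m\notin J$. Our last assumption says that no player rests while the others keep moving.
\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{A3} If $z$ is a bounded solution of \eqref{BR} on $(-\infty,0]$ with $u=0$, and $z^m$ is constant for some $m$, then $z$ is constant.
\end{enumerate}

\begin{theorem}[Global convergence of \eqref{CBO}]\label{thm:main}
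Let \ref{A1}--\ref{A3} hold. Suppose there is a pilot set with $k$ elements and $(k-1)\kappa<1$. Then for every $\varepsilon>0$ and every sufficiently small $\delta>0$ there are $C,a,N_0>0$ with the following property. For all $N\ge N_0$ and all $\alpha\ge C\log N$, with probability at least $1-N^{-a}$,
\[
\tau_\delta\le N^{k\kappa+\varepsilon}\qquad\text{and}\qquad
\min_{x^*\in\NE}\ \max_{m\in[M]}\ \frac1N\sum_{i=1}^N|X^{m,i}_{\tau_\delta}-x^*_m|\le\varepsilon .
\]
\end{theorem}

A pilot set always exists, and \ref{A3} is automatic for two players and generic otherwise.

\begin{corollary}\label{cor}
Let \ref{A1} and \ref{A2} hold.
\begin{enumerate}[label=(\alph*)]
\item For every two-player game and every $\kappa>0$, the conclusion of Theorem \ref{thm:main} holds with $k=1$. The same is true for every ring game, meaning that $b_m$ depends only on $x_{m-1}$, with indices modulo $M$.
\item If \ref{A3} holds and $(M-2)\kappa<1$, the conclusion holds with $k=M-1$.
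\item Suppose $b$ is smooth. For Lebesgue almost every tuple of polynomial maps $P_m:\RR^{(M-1)d}\to\RR^d$ of degree at most $M$, the game with costs $\rE_m(x-e^{-|y|^2}P_m(y);y)$ satisfies \ref{A1}--\ref{A3}.
\end{enumerate}
\end{corollary}

The condition in (b) restricts only the parameters chosen by the user. For $M\ge3$ it reads $d-1<2\lambda/\sigma^2<d-1+1/(M-2)$.

Our second theorem shows that this convergence is an effect of finitely many particles. A \emph{trap} is a compact set $\Gamma\subset\RR^{Md}\setminus\NE$ that the best-response dynamics maps into its interior at every positive time.

\begin{theorem}[Failure of \eqref{MF} and lower bound]\label{thm:trap}
Let \ref{A1}--\ref{A3} hold, let $\overline\bM_0$ lie in the interior of a trap $\Gamma$, and put $\varepsilon_0:=\frac12\dist(\Gamma,\NE)$.
\begin{enumerate}[label=(\alph*)]
\item There is $\alpha_0$ such that, for $\alpha\ge\alpha_0$, every solution of \eqref{MF} with continuous consensus points satisfies $\dist(\overline\bM_t,\NE)\ge\varepsilon_0$ for all $t\ge0$.
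\item For every $\varepsilon\in(0,\kappa)$ and every sufficiently small $\delta>0$ there are $C,a,N_0>0$ such that, for $N\ge N_0$ and $\alpha\ge C\log N$, with probability at least $1-N^{-a}$,
\[
\tau_\delta>N^{\kappa-\varepsilon}\qquad\text{and}\qquad\dist(\bM_t,\NE)\ge\varepsilon_0\quad\text{for all }t\le N^{\kappa-\varepsilon}.
\]
\end{enumerate}
\end{theorem}

\begin{example}
Let $M=d=2$, identify $\RR^2$ with $\mathbb C$, and set
\[
\rE_1(x;y)=\rE_2(x;y)=\min\{1,|x-g(y)|^2\},\qquad g(y):=\frac{2e^{i\pi/8}\,y}{\max\{1,|y|\}} .
\]
Since $g\circ g$ turns every nonzero point by $\pi/4$, the only equilibrium is $0$. Write $r_m=|z^m|$ and $\phi=\arg(z^1/z^2)$. For $r_1,r_2\ge1$ the best-response dynamics is
\[
\dot r_{1,2}=\lambda\big(2\cos(\tfrac\pi8\mp\phi)-r_{1,2}\big),\qquad
\dot\phi=2\lambda\Big(\frac{\sin(\frac\pi8-\phi)}{r_1}-\frac{\sin(\frac\pi8+\phi)}{r_2}\Big).
\]
This field points strictly inward on every face of $\Gamma=\{1\le r_1,r_2\le3,\ |\phi|\le\pi/8\}$, so $\Gamma$ is a trap. Take nondegenerate Gaussian initial laws with mean $2\in\mathbb C$. The costs are bounded and Lipschitz, so \cite[Theorem 1.2]{HW} gives a unique solution of \eqref{MF}, with continuous consensus points. For $2\lambda>\sigma^2$ and $\alpha\ge C\log N$, this solution never approaches $0$, whereas the particles reach $0$ at time $N^{2\lambda/\sigma^2-1+o(1)}$. In particular, the mean-field estimate of \cite{HW} cannot be made uniform in both time and $\alpha$.
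\end{example}

\begin{remark}
As in \cite{CHQ}, the conclusion of Theorem \ref{thm:main} concerns one finite time. The equilibrium may be unstable, and we claim nothing about the dynamics after $\tau_\delta$. The constants come partly from compactness and are not explicit. We do not treat anisotropic noise or $d=1$. For $k\ge2$ we prove neither that the exponent $k\kappa$ is optimal nor that $(k-1)\kappa<1$ is necessary.
\end{remark}

\subsection{Notation}

We write $\jp x:=(1+|x|^2)^{1/2}$ and $\mu(\psi):=\int\psi\diff\mu$, and $B(z,r)$ is the closed ball. We set $R_1:=R+1$, $\chi(s):=(1-s^2)_+^3$ and
\[
\beta:=\kappa+1,\qquad\omega(p):=\frac{\sigma^2}2p(\beta-p),\qquad\gamma:=\omega(\beta/2)=\max\omega,\qquad v:=\frac{\sigma^2\beta}2 .
\]
The generator of a particle with consensus point $c$ is
\[
\rL_c\psi(x):=-\lambda(x-c)\cdot\nabla\psi(x)+\frac{\sigma^2}2|x-c|^2\Delta\psi(x),
\]
and $\rL_0|x|^p=-\omega(p)|x|^p$. The constants $C,a>0$ may change from line to line. They never depend on $N$ or $\alpha$.

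\subsection{Paper structure}

Section \ref{sec:lem} collects estimates for single particles and for the bulk of a swarm. Theorem \ref{thm:main}, Corollary \ref{cor} and Theorem \ref{thm:trap} are proved in Sections \ref{sec:main}, \ref{sec:cor} and \ref{sec:trap}.

\section{Necessary Lemmas}\label{sec:lem}

In this section a \emph{particle} is a solution of
\begin{equation}\label{driven}
\diff X_t=-\lambda(X_t-c_t)\diff t+\sigma|X_t-c_t|\diff B_t ,
\end{equation}
where $c$ is any progressively measurable process with $|c_t|\le R_1$. Distinct particles have independent Brownian motions with respect to one filtration $(\rF_t)$. Their processes $c$ may depend on all particles in any way, and no constant depends on $c$.

\subsection{Products of barriers}

The particles are not independent, but bounds obtained from It\^o's formula multiply as if they were. Given a set $I$ of particles, consider a process on $[s,T]$ of the form
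\[
Y_t=Y_s+\sum_{i\in I}\int_s^tH^i\cdot\diff B^i+F_t,
\]
with $F$ adapted and right-continuous. We call $Y$ an \emph{upper barrier} for $I$ if $Y\ge0$ and $F$ is nonincreasing. We call it a \emph{lower barrier} if $Y$ is continuous, $0\le Y\le1$ and $F$ is nondecreasing. By localization and Fatou's lemma, upper barriers with integrable initial value are supermartingales, and lower barriers are submartingales. A lower barrier \emph{certifies} an event $E$ if $\{Y_T>0\}\subseteq E$. The sets and the barriers may be chosen in an $\rF_s$-measurable way.

\begin{lemma}\label{lem:prod}
A finite product of upper barriers for disjoint sets is an upper barrier for their union, and likewise for lower barriers. If finitely many lower barriers $Y^{j,i}$ for disjoint sets certify events $E^{j,i}$, then
\[
\PP\Big(\bigcap_j\bigcup_iE^{j,i}\,\Big|\,\rF_s\Big)\ge\prod_j\Big(1-\exp\Big(-\sum_iY_s^{j,i}\Big)\Big).
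\]
\end{lemma}

\begin{proof}
The martingale parts have zero covariation and the factors are nonnegative. By the product rule the drift of the product has the common sign of the drifts, and for upper barriers the product can only jump downwards. For the second claim, each $1-Y^{j,i}$ is a continuous upper barrier. Hence $\prod_j\big(1-\prod_i(1-Y^{j,i})\big)$ is a lower barrier, and it certifies the event in question. Now use $1-y\le e^{-y}$.
\end{proof}

\subsection{Upper bounds for outliers}

Let $0<p<\beta$ and $0<\omega'<\omega(p)$. For $\psi=|x|^p$ and for $\psi=\jp x^p$ we have $\rL_c\psi=(-\omega(p)+O(1/|x|))\psi$ at infinity, uniformly in $|c|\le R_1$. So there are $\Lambda_0,C_1>0$ with
\begin{equation}\label{lyap}
\rL_c|x|^p\le-\omega'|x|^p\quad(|x|\ge\Lambda_0),\qquad
\rL_c\jp x^p\le-\omega'(\jp x^p-C_1)\quad(x\in\RR^d).
\end{equation}
Unless stated otherwise we take $\omega'=\omega(p)/2$. By It\^o's formula,
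\begin{equation}\label{V}
V^T_t:=e^{-\omega'(T-t)}\jp{X_t}^p+C_1\big(1-e^{-\omega'(T-t)}\big),\qquad t\le T,
\end{equation}
is an upper barrier. It satisfies $V^T_t\le\jp{X_t}^p+C_1$, and $V_t^T\ge e^{-\gamma}\jp{X_t}^p$ for $t\in[T-1,T]$. We say that a particle \emph{reaches} $\ell$ in a time interval if $|X_t|\ge\ell$ at some time in that interval.

\begin{lemma}[Frequency and lifetime of outliers]\label{lem:out}
Let $\beta/2\le p<\beta$ and $0<\gamma'<\gamma$. Let $X^1,\dots,X^j$ be distinct particles with independent initial positions, each distributed as some $\rho_0^m$. For all large $\ell$ and all integers $0\le n_i\le n_i'$,
\[
\PP\big(\text{each $X^i$ reaches $\ell$ in $[n_i,n_i+1]$ and in $[n_i',n_i'+1]$}\big)
\le\prod_{i=1}^jC\ell^{-p}\big(e^{-\gamma'(n_i'-n_i)}+\ell^{-p}\big).
\]
\end{lemma}

\begin{proof}
Fix one particle and drop the index. Take $\Lambda_0<\ell$ from \eqref{lyap} with exponent $\beta/2$ and rate $\gamma'$, and take $V$ with exponent $p$. Put $C_2:=\jp{\Lambda_0}^p+C_1$ and $\pi:=e^{-\gamma'(n'-n)}+C_2\ell^{-p}$. Let $t_1$ be the first time in $[n,n+1]$ with $|X_t|\ge\ell$, and let $t_2$ be the first later time with $|X_t|\le\Lambda_0$. For $t\le n'+1$ define
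\[
Y_t:=\begin{cases}
e^{\gamma}\pi\,\ell^{-p}\,V^{n+1}_t,&t<t_1,\\
e^{-\gamma'(n'+1-t)}(|X_t|/\ell)^{\beta/2}+C_2\ell^{-p},&t_1\le t<t_2,\\
\ell^{-p}\,V^{n'+1}_t,&t\ge t_2 .
\end{cases}
\]
If $t_1$ does not exist, use the first line before time $n+1$ and set $Y=0$ from then on.

Each piece has nonpositive drift. At $t_1$ the second line is at most $\pi(|X_{t_1}|/\ell)^p$, which is at most the first line. At $t_2$ the third line is at most $C_2\ell^{-p}$. So $Y$ is an upper barrier, and $\EE Y_0\le C\pi\ell^{-p}$. Freeze it at the first time in $[n',n'+1]$ with $|X_t|\ge\ell$, or at $n'+1$ if there is none. On the event in the statement, its final value is at least $e^{-\gamma}$. The claim follows from Lemma \ref{lem:prod}, Markov's inequality and the independence of the initial positions.
\end{proof}

\subsection{Lower bounds for single particles}

The next lemma is a moving version of the mollifier estimate in \cite{FKR}. The center must wait whenever $c_t$ is nearby, because the noise vanishes at $c_t$.

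\begin{lemma}[Tubes]\label{lem:tube}
Let $r,H>0$. Let $\xi$ be an adapted Lipschitz path with $|\xi_t|,|\dot\xi_t|\le H$, such that $\dot\xi_t=0$ for almost every $t$ with $|\xi_t-c_t|<2r$. There is $K=K(r,H)$ such that $\varphi(t,x):=\chi(|x-\xi_t|/r)$ satisfies $(\partial_t+\rL_{c_t})\varphi\ge-K\varphi$.

Consequently $e^{-K(T-t)}\varphi(t,X_t)$, stopped at zero, is a lower barrier on $[s,T]$. It certifies that $|X_t-\xi_t|<r$ on $[s,T]$.
\end{lemma}

\begin{proof}
The function $\varphi$ is $C^2$ in $x$. Inside the ball write $\varphi=f^3$ with $f=1-|x-\xi_t|^2/r^2$, and let $g=|x-c_t|\le H+r+R_1$. If $\dot\xi_t\ne0$ then $g\ge r$, so $|\lambda(x-c_t)+\dot\xi_t|\le(\lambda+H/r)g$ in all cases. Young's inequality and $|\nabla f|^2=4(1-f)/r^2$ give
\begin{align*}
(\partial_t+\rL_{c_t})\varphi&\ge-3(\lambda+H/r)gf^2|\nabla f|+3\sigma^2g^2f|\nabla f|^2-3d\sigma^2r^{-2}g^2f^2\\
&\ge\sigma^2r^{-2}g^2f\,\big(8(1-f)-3df\big)-Cf^3 .
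\end{align*}
The first term in the last line is nonnegative if $f\le8/(8+3d)$, and is at least $-Cf^3$ otherwise.
\end{proof}

The consensus point can obstruct one particle, but not two that approach from opposite sides.

\begin{lemma}[Pairs]\label{lem:pair}
Let $\rA'=\{2R_1\le|x|\le\Lambda''\}$ and $r\in(0,1]$. There is $\pi_0>0$ such that the following holds for every $z\in B(0,R)$. If two particles with the same process $c$ lie in $\rA'$ at time $s$, then the pair has a lower barrier on $[s,s+2]$ with initial value $\pi_0$. It certifies that one of the two lies in $B(z,r/2)$ throughout $[s+1,s+2]$.
\end{lemma}

\begin{proof}
We use two tubes of radius $r':=r/8$, whose centers $\xi^\pm$ start at the two particles. During $[s,s+\frac12]$ move them inside $\rA'$, with bounded speed, to the points $z\pm l_\pm e_1$ of the sphere $|x|=2R_1$, where $1\le l_\pm\le3R_1$. This is possible because $d\ge2$, and the centers stay at distance at least $1$ from $c_t$.

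Let $\vartheta:[0,\infty)\to[0,1]$ be Lipschitz, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. After time $s+\frac12$ put $\xi^\pm=z\pm l_\pm e_1$ with
\[
\dot l_\pm=-12R_1\,\vartheta\big(|\xi^\pm_t-c_t|/r'\big),
\]
and stop $l_\pm$ permanently when it reaches $3r'$. Until one of them stops, the centers are more than $6r'$ apart, so at least one moves at full speed. Since $l_++l_-\le6R_1$, one has stopped by time $s+1$. From then on its tube lies in $B(z,r/2)$. The product of the two barriers from Lemma \ref{lem:tube} has the required properties.
\end{proof}

Far from the origin we need the exact exponential rates.

\begin{lemma}[Staying and climbing]\label{lem:shell}
For every $\zeta>0$ there is $w\ge1$ such that a particle with $|X_s|\ge\Lambda:=2wR_1e^w$ has the following lower barriers on $[s,s+T]$.
\begin{enumerate}[label=(\alph*)]
\item For any $T>0$, one with initial value $e^{-\beta w/2}e^{-(\gamma+\zeta)T}$, which certifies that $e^{-w}<|X_t|/|X_s|<e^w$ on $[s,s+T]$.
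\item For $T=v^{-1}\log N$, one with initial value $e^{-\beta w}N^{-\beta-\zeta}$, which certifies that $e^{-w}<|X_{s+T}|/(N|X_s|)<e^w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s=0$. For $p\in\{\beta/2,\beta\}$ put
\[
f_p(t,x):=|x|^p\,\chi\Big(\frac{\log(|x|/|X_0|)-(\sigma^2p-v)t}{w}\Big).
\]
The speed $\sigma^2p-v$ is $0$ or $v$, so $|c|/|x|\le1/(2w)$ on the support of $f_p$. There, on functions of $y=\log|x|$,
\[
\rL_c=-\lambda\Big(1-\frac{c\cdot x}{|x|^2}\Big)\partial_y+\frac{\sigma^2|x-c|^2}{2|x|^2}\big(\partial_y^2+(d-2)\partial_y\big)=\big(-v+O(\tfrac1w)\big)\partial_y+g\,\partial_y^2,
\]
where $g=\sigma^2/2+O(1/w)$ and $g\ge\sigma^2/8$. The implied constants depend only on $\lambda,\sigma,d$. The terms of order $\chi'/w$ cancel, and
\[
(\partial_t+\rL_c)f_p=|x|^p\Big[\big(-\omega(p)+O(\tfrac1w)\big)\chi+w^{-2}\big(g\chi''+O(1)\chi'\big)\Big]\ge-\big(\omega(p)+\tfrac Cw\big)f_p .
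\]
The inequality holds because $\chi''>0$ dominates $|\chi'|$ near the ends of $(-1,1)$, while $\chi$ is bounded below on the rest. Choose $w$ with $C/w\le\zeta\min\{1,v\}$. Since $\omega(\beta/2)=\gamma$ and $\omega(\beta)=0$, the barriers are
\[
e^{-(\gamma+\zeta)(T-t)}\frac{f_{\beta/2}(t,X_t)}{(e^w|X_0|)^{\beta/2}}\qquad\text{and}\qquad e^{-\zeta v(T-t)}\frac{f_\beta(t,X_t)}{(e^wN|X_0|)^\beta},
\]
each stopped at zero.
\end{proof}

\subsection{The bulk of a swarm}\label{sec:bulk}

Fix $0<\zeta<\min\{1,\kappa\}$, and put $\ell:=N^{1-\zeta}$ and $p_1:=1+\zeta/2<\beta$. A particle is an \emph{outlier} at time $t$ if $|X_t|\ge\ell$. The \emph{bulk} of a swarm is
\[
\nu_t:=\frac1N\sum_{i=1}^N\mathbf 1_{\{|X^i_t|<\ell\}}\,\delta_{X^i_t}.
\]
Fix $\psi_1,\psi_2,\ldots\in C_c^\infty(\RR^d)$ with $\jp x|\nabla\psi_j|\le1$, such that every function in $C_c^2(\RR^d)$ is a $C^2$ limit of linear combinations of the $\psi_j$ with a common compact support.

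\begin{lemma}\label{lem:bulk}
There is $A>0$ with the following property. Consider $N$ particles with a common process $c$ and independent initial positions of law $\rho^m_0$. For every integer $n\ge0$, outside an event of probability $C\exp(-N^{\zeta/2}/C)$, their bulk $\nu$ and empirical measure $\rho$ satisfy
\[
\nu_t(\jp x^{p_1})\le A,\qquad\Big|\rho_t(\psi_j)-\rho_s(\psi_j)-\int_s^t\rho_{t'}(\rL_{c_{t'}}\psi_j)\diff t'\Big|\le N^{-1/4}
\]
for all $n\le s\le t\le n+1$ and $j\le N$. Also $\EE\jp{X_t^i}^{p_1}\le A$ for all $t$.
\end{lemma}

\begin{proof}
The second expression is an increment of a martingale whose quadratic variation grows at rate at most $C/N$. By the exponential martingale inequality, the second bound fails with probability at most $2N\exp(-\sqrt N/C)$.

For the first bound use \eqref{V} with exponent $p_1$. Put $A_0:=\max_m\rho_0^m(\jp x^{p_1})+C_1$ and $Q:=\jp\ell^{p_1}\le CN^{1-\zeta/2}$. The upper barrier $\prod_i(1+V_t^{n+1,i}/Q)$ has initial mean at most $\exp(A_0N/Q)$. Since $\log(1+y)\ge y/2$ on $[0,1]$, it is at least $\exp\big(e^{-\gamma}N\nu_t(\jp x^{p_1})/(2Q)\big)$ for $t\in[n,n+1]$. With $A:=2e^\gamma(A_0+1)$, the maximal inequality bounds the failure probability by $e^{-N/Q}$. Finally, $\EE\jp{X_t}^{p_1}\le\EE V_0^t\le A_0$.
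\end{proof}

The rest of this section is deterministic. Let $h>0$ and let $u$ be a continuous control on an interval $I$. An \emph{$h$-flow with control $u$} is a measurable family $(\nu^m_t,c^m_t)_{m\in[M],t\in I}$ of measures with mass in $[1-h,1]$ and points of $B(0,R_1)$ such that, with $Z^m_t:=\int x\diff\nu^m_t$,
\begin{gather*}
\nu_t^m(\jp x^{p_1})\le A,\qquad\big|c^m_t-b_m\big((Z_t+u_t)^{-m}\big)\big|\le h,\\
\Big|\nu^m_t(\psi_j)-\nu^m_s(\psi_j)-\int_s^t\nu^m_{t'}(\rL_{c^m_{t'}}\psi_j)\diff t'\Big|\le h\qquad(j\le1/h,\ |t-s|\le1).
\end{gather*}
Its \emph{spread} is $S_t:=\max_m\int|x-c^m_t|\diff\nu_t^m$.

\begin{lemma}[Compactness]\label{lem:comp}
Take $h_n$-flows with $h_n\to0$ and a common control $u$, on intervals increasing to $I$. Along a subsequence and for every $t\in I$, their measures converge weakly and with first moments to probability measures $\mu^m_t$ with $\mu^m_t(\jp x^{p_1})\le A$. Locally uniformly, their means converge to a solution $z$ of \eqref{BR} and their consensus points converge to $c_t:=b(z_t+u_t)$. For every $\psi\in C^2$ with $|\nabla\psi|+\jp x|\nabla^2\psi|$ bounded,
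\begin{equation}\label{FP}
\frac{\mathrm d}{\mathrm dt}\mu^m_t(\psi)=\mu^m_t(\rL_{c_t^m}\psi).
\end{equation}
Moreover, if $\epsilon>0$ and $|c^m-y|\le\epsilon$ on $[s,t]$ for some $y\in B(0,R)$, then
\begin{equation}\label{collapse}
\int|x-c_t^m|\diff\mu^m_t\le e^{-\omega(1)(t-s)/2}(A+R+\epsilon)+C\epsilon ,
\end{equation}
where $C$ depends only on $\lambda,\sigma,d,R$.
\end{lemma}

\begin{proof}
For fixed $j$ and large $n$, the increments of $t\mapsto\nu^m_t(\psi_j)$ over $|t-s|\le1$ are at most $C_j|t-s|+h_n$. The Arzel\`a--Ascoli argument and a diagonal extraction give locally uniform convergence for every $j$. The moment bound, with $p_1>1$, extends this to all continuous test functions of linear growth. This proves the convergence statements. Dominated convergence gives \eqref{FP} in integrated form for the $\psi_j$, hence for $C_c^2$. For general $\psi$ we cut off at a large radius, noting that $\rL_c$ of the cut-off function is bounded by $C\jp x$ uniformly in the radius. Linear $\psi$ give \eqref{BR}.

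For \eqref{collapse} take $\psi(x)=\epsilon\jp{(x-y)/\epsilon}$. The generator is invariant under simultaneous translations and dilations of $x$ and $c$. So \eqref{lyap} with $p=1$ gives $\rL_c\psi\le-\frac12\omega(1)(\psi-C_1\epsilon)$ for $|c-y|\le\epsilon$. Apply Gr\"onwall's inequality and $|x-c_t^m|\le\psi(x)+\epsilon$.
\end{proof}

The next lemma is the only place where \ref{A3} is used. It says that no swarm collapses before all of them do.

\begin{lemma}[No premature collapse]\label{lem:refill}
For all $\delta,\Lambda>0$ there is an integer $L\ge1$ such that every $\frac1L$-flow on $[-L,0]$ with zero control and $S_0>\delta$ satisfies
\[
\nu_0^m\big(\{\Lambda\le|x|\le\Lambda+2AL\}\big)\ge\frac1{2L}\qquad\text{for every }m\in[M].
\]
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to obtain $\nu_0^m(\{|x|>\Lambda\})\ge1/L$. Suppose this fails for every $L$. Lemma \ref{lem:comp} gives a limit on $(-\infty,0]$ with spread at least $\delta$ at time $0$, and with $\mu_0^m(\{|x|>\Lambda\})=0$ for some $m$. For a stationary tube, Lemma \ref{lem:tube} and \eqref{FP} give $\mu_0^m(\varphi)\ge e^{-K|t|}\mu_t^m(\varphi)$. Hence $\mu^m_t$ is supported in $B(0,\Lambda)$ for all $t\le0$, and \eqref{FP} holds for this swarm with every polynomial $\psi$.

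Let $Q_n(t):=\iint|x-y|^{2n}\diff\mu_t^m\diff\mu_t^m$. Since $|x-c|^2+|y-c|^2\ge\frac12|x-y|^2$,
\begin{align}
\dot Q_n&=-2n\lambda Q_n+\sigma^2n(2n+d-2)\iint\big(|x-c^m_t|^2+|y-c^m_t|^2\big)|x-y|^{2n-2}\diff\mu_t^m\diff\mu_t^m\label{Qn}\\
&\ge(\sigma^2n^2-2\lambda n)Q_n .\notag
\end{align}
For $t<0$ this gives $Q_1(t)^{1/2}\le Q_n(t)^{1/(2n)}\le2\Lambda e^{-(\sigma^2n/2-\lambda)|t|}$, which tends to $0$ as $n\to\infty$. So $\mu_t^m=\delta_{z^m_t}$ for $t<0$. Now \eqref{Qn} with $n=1$ gives $c^m_t=z^m_t$, and $z^m$ is constant.

By \ref{A3}, $z$ is a constant $x^*\in\NE$, and so $c_t=x^*$. In \eqref{collapse} let $s\to-\infty$ and then $\epsilon\to0$, for each player. The limit has spread $0$ at time $0$, a contradiction.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
Let $J$ be a pilot set, $\delta>0$, $z_0\in\RR^{Md}$ and $U\in(\RR^d\setminus\{0\})^J$. There are $T,h>0$ and a Lipschitz control $u$ on $[0,T]$ with the following properties.
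\begin{enumerate}[label=(\alph*)]
\item For $m\notin J$ we have $u^m=0$. For $j\in J$ the path $u^j$ starts at $U^j$, never vanishes, and satisfies $|u^j_T|\le\delta/4$.
\item Every $h$-flow on $[0,T]$ with control $u$ and $|Z_0-z_0|\le h$ has $S_T\le\delta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\epsilon,T'>0$ so that the right side of \eqref{collapse} is at most $\delta/4$ when $t-s=T'$. Drive \eqref{BR} from $z_0$ very close to some $x^*\in\NE$, and continue with zero control for a time $T'$. Call the total duration $T$. By Gr\"onwall's inequality we can arrange that $|b(z_t)-x^*|\le\epsilon/2$ on $[T-T',T]$.

Solutions of \eqref{BR} depend continuously, in the uniform norm, on the control in $L^1$. We make three changes that are arbitrarily small in $L^1$. First, we replace the control by a Lipschitz one that still vanishes on $[T-T',T]$ and for $m\notin J$. Second, we add a small constant to each $u^j$, $j\in J$, so that it avoids $0$. This is possible because a Lipschitz curve is a null set when $d\ge2$. Third, on a short initial interval we replace $u^j$ by a path in $\RR^d\setminus\{0\}$ that starts at $U^j$. Then (a) holds, and $|b(z_t+u_t)-x^*|\le\epsilon$ on $[T-T',T]$.

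If (b) failed for every $h$, Lemma \ref{lem:comp} would give a limit whose mean is this solution $z$ and whose spread at time $T$ is at least $\delta/2$. This contradicts \eqref{collapse}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We study an auxiliary system whose consensus points are forced to be approximate best responses. We show that the forcing is never active before the stopping time, and then that outliers steer the system to an equilibrium. Throughout, $N$ is large.

\step{Choice of parameters} Let $J$ be a pilot set with $k$ elements. By compactness, every sufficiently small $\delta\le\varepsilon/4$ satisfies
\begin{equation}\label{delta}
\max_m|x_m-b_m(x_{-m})|\le2\delta\quad\Longrightarrow\quad\dist(x,\NE)\le\varepsilon/2 .
\end{equation}
Fix such a $\delta$, and fix $\theta$ with $(k-1)\kappa<\gamma\theta<1$. For small $\zeta>0$ put
\begin{gather*}
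p:=\beta-\zeta,\qquad\gamma':=\gamma-\zeta,\qquad\kappa':=\kappa-(\beta+1)\zeta,\qquad k':=k\kappa+(k+1)\zeta,\\
\ell:=N^{1-\zeta},\qquad\Theta:=\lceil\theta\log N\rceil,\qquad T_N:=\lceil N^{k'}\rceil .
\end{gather*}
Then $N\ell^{-p}\le N^{-\kappa'}$. Take $\zeta$ so small that $\kappa',\gamma'>0$, $p\ge\beta/2$ and
\begin{equation}\label{zeta}
k'<k\kappa+\varepsilon,\qquad k'<(k+1)\kappa',\qquad k'<\kappa'+\gamma'\theta,\qquad(\gamma+\zeta)\theta<1-2\zeta .
\end{equation}
This is possible because all four inequalities are strict at $\zeta=0$.

Take $w,\Lambda$ from Lemma \ref{lem:shell}, $A$ from Lemma \ref{lem:bulk} and $L$ from Lemma \ref{lem:refill}. Define
\[
\rA:=\{\Lambda\le|x|\le\Lambda+2AL\},\qquad\rA':=\{2R_1\le|x|\le e^w(\Lambda+2AL)\},
\]
and $\pi_*:=\frac12\min\{1/L,\min_m\rho_0^m(\rA)\}>0$.

Apply Lemma \ref{lem:steer} at each point $(z_0,U)$ of the compact set $\mathcal K:=B(0,A)^M\times(\rA')^J$. For the resulting $(u,T,h)$ choose $r_u>0$ with
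\begin{equation}\label{ru}
r_u\le\delta/8,\qquad3r_u\le\min_{j\in J,\,t\le T}|u^j_t|,\qquad\Lip(b)\sqrt M\,r_u\le h/2 .
\end{equation}
The sets $\{(Z,U'):|Z-z_0|<h,\ \max_j|U'^j-U^j|<r_u/2\}$ cover $\mathcal K$. Fix a finite subcover, and call the corresponding data \emph{plans}. Choose $\eta>0$ with $\eta\le\min\{\delta,1/L\}$ and $\eta\le h/2$ for every plan. Finally, take $r,q$ from \ref{A2} applied to $\eta/2$.

\step{The guided system} In \eqref{CBO}, replace $c^m_t$ by its projection $\hat c^m_t$ onto the ball $B(b_m(\bM_t^{-m}),\eta)$. The new coefficients are locally Lipschitz with linear growth. For the rest of the proof, $X^{m,i}$ denotes the solution of this system, with the same initial data and noise, and $\tau$ is defined by \eqref{tau} with $\hat c$ in place of $c$. Since $|\hat c^m_t|\le R_1$, Section \ref{sec:lem} applies, uniformly in $\alpha$.

\step{Outliers are few and short-lived} A \emph{window} is an interval $[n-\Theta,n]$ with integer $\Theta\le n\le T_N$. We claim that the following hold with probability at least $1-N^{-a}$.
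\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} In each window, at most $k$ of the $MN$ particles reach $\ell$.
\item\label{G2} Each window contains an interval $[n'-L,n']$, with integer $n'$, in which no particle reaches $\ell$.
\item\label{G3} No particle reaches $N^{k'+2}$ in $[0,T_N]$.
\item\label{G4} The bounds of Lemma \ref{lem:bulk} hold for all swarms and all $n<T_N$.
\end{enumerate}
Lemma \ref{lem:bulk} gives \ref{G4}. Lemma \ref{lem:out} with $j=1$ gives \ref{G3}, since $p>1$. With $j=k+1$ and $n_i=n_i'$, it shows that \ref{G1} fails with probability at most $CT_N(\Theta N^{-\kappa'})^{k+1}$.

Suppose \ref{G1} holds and \ref{G2} fails in some window. Then $j$ particles reach $\ell$ there, with $1\le j\le k$. Let $[n_i,n_i+1]$ and $[n_i',n_i'+1]$ be the first and last unit intervals of the window in which the $i$th of them does so. The unit intervals not contained in any $[n_i,n_i'+1]$ form at most $k+1$ runs, each with fewer than $L$ members. Therefore
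\[
\sum_i(n_i'-n_i)\ge\Theta-(k+1)(L+1).
\]
Also $\ell^{-p}\le N^{-1}\le Ce^{-\gamma'\Theta}$, so each factor in Lemma \ref{lem:out} is at most $C\ell^{-p}e^{-\gamma'(n_i'-n_i)}$. A union bound shows that this case has probability at most
\[
CT_N\sum_{j=1}^k(\Theta^2N\ell^{-p})^je^{-\gamma'\Theta}\le C\,\Theta^{2k}N^{k'-\kappa'-\gamma'\theta}.
\]
The claim now follows from \eqref{zeta}.

\step{Charged times} Call an integer time \emph{charged} if each swarm then has at least $\pi_*N$ particles in $\rA$. Time $0$ is charged except with exponentially small probability, and we include this in the good event.

Let $n$ be an integer with $\Theta\le n\le T_N$ and $n<\tau$, and take $n'$ from \ref{G2}. On $[n'-L,n']$ the empirical measures equal their bulks. By \ref{G4} and $\eta\le1/L$, they form a $\frac1L$-flow with zero control. Its spread at $n'<\tau$ exceeds $\delta$, so $n'$ is charged by Lemma \ref{lem:refill}. Thus, on the good event,
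\begin{equation}\label{charged}
\text{for every integer $0\le n\le T_N$ with $n<\tau$, there is a charged time in $[n-\Theta,n]$.}
\end{equation}

\step{The projection is inactive} We discard three further families of events.

First, let $n'\le T_N$ be charged. In each swarm, divide the particles in $\rA$ into $2\lceil N^\zeta\rceil$ groups of size at least $N^{1-\zeta}/C$. By Lemmas \ref{lem:shell}(a) and \ref{lem:prod}, a given group has a member that stays in $\rA'$ throughout $[n',n'+\Theta]$, except with conditional probability
\[
\exp\big(-N^{1-\zeta-(\gamma+\zeta)\theta}/C\big)\le\exp(-N^\zeta/C).
\]

Second, fix a finite $r/2$-net of $B(0,R)$ and a point $z$ in it. If a swarm has $2\lceil N^\zeta\rceil$ particles in $\rA'$ at an integer time $n\le T_N$, group them in pairs. By Lemmas \ref{lem:pair} and \ref{lem:prod}, one of them lies in $B(z,r/2)$ throughout $[n+1,n+2]$, except with conditional probability $\exp(-\pi_0N^\zeta)$.

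Third, by full support, at least $N/C$ particles of each swarm start in $B(z,r/4)$, except with exponentially small probability. Lemma \ref{lem:tube} with $\xi\equiv z$ and Lemma \ref{lem:prod} show that one of them stays in $B(z,r/2)$ during $[0,1]$, again except with exponentially small probability.

There are only polynomially many exceptional events. Removing them leaves an event $G$ with $\PP(G)\ge1-N^{-a}$. On $G$, let $1<t\le\tau\wedge T_N$ and apply \eqref{charged} to $n=\lceil t\rceil-2$. By the first family, each swarm has $2\lceil N^\zeta\rceil$ particles in $\rA'$ at time $n$. By the second, each swarm has a particle within $r$ of any given point of $B(0,R)$ at time $t$. The third family gives the same for $t\le1$.

In particular, swarm $m$ has a particle within $r$ of $b_m(\bM_t^{-m})$. By \ref{A2}, every particle at distance at least $\eta/2$ from this point has normalized weight at most $e^{-\alpha q}$. With \ref{G3} we get
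\[
|c^m_t-b_m(\bM^{-m}_t)|\le\frac\eta2+Ne^{-\alpha q}(N^{k'+2}+R)<\eta\qquad(t\le\tau\wedge T_N),
\]
provided that $\alpha\ge q^{-1}(k'+4)\log N$. The guided and the original coefficients agree on the open set where these strict inequalities hold. By pathwise uniqueness,
\begin{equation}\label{agree}
\text{on $G$, the guided system equals \eqref{CBO} and $\hat c=c$ on $[0,\tau\wedge T_N]$.}
\end{equation}

\step{One attempt at steering} Let $n$ be charged and put $s:=n+v^{-1}\log N$. By Lemmas \ref{lem:shell}(b) and \ref{lem:prod}, with conditional probability at least
\[
\big(1-\exp(-\pi_*e^{-\beta w}N^{-\kappa-\zeta})\big)^k\ge N^{-k(\kappa+\zeta)}/C,
\]
every swarm $j\in J$ has a particle with $X^{j,i}_s/N\in\rA'$. If this does not happen, the attempt fails. Otherwise select the first such particle in each of these swarms, and write $U^j_t:=X^{j,i}_t/N$. Put $U^m:=0$ for $m\notin J$, and let $Z_t$ be the vector of first moments of the bulks.

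If $(Z_s,(U^j_s)_{j\in J})\notin\mathcal K$, we count the attempt as a success; by \ref{G4} this does not occur on $G$ when $s\le T_N$. Otherwise take the first plan $(u,T,h,r_u)$ whose neighborhood contains this point. The attempt then succeeds if
\begin{equation}\label{follow}
|U^j_{s+t}-u^j_t|<r_u\qquad\text{for all }t\in[0,T],\ j\in J .
\end{equation}
The process $U^j$ solves \eqref{driven} with consensus point $\hat c^j/N$. By \eqref{ru}, this point stays at distance at least $2r_u$ from $u^j$. Lemmas \ref{lem:tube} and \ref{lem:prod} show that \eqref{follow} has probability at least $1/C$ given $\rF_s$, uniformly over the finitely many plans. So an attempt succeeds with probability at least $N^{-k(\kappa+\zeta)}/C$ given $\rF_n$. Its duration is at most a fixed integer $\Theta'\le C\log N$.

Suppose that $G$ occurs and that an attempt succeeds with $s+T\le T_N$. On $[s,s+T]$ the $k$ selected particles have norm at least $2r_uN\ge\ell$. By \ref{G1} they are the only outliers, so $\bM=Z+U$. By \eqref{ru}, \eqref{follow}, \ref{G4} and $\eta\le h/2$, the bulks form an $h$-flow with control $u$, after a time shift. Lemma \ref{lem:steer} bounds their spread at time $s+T$ by $\delta/2$. The outlier of a swarm adds at most $\delta/4+r_u+R_1/N\le\delta/2$ to the average in \eqref{tau}. Hence $\tau\le s+T$.

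\step{Conclusion} Start an attempt at the first charged time. Start each later attempt at the first charged time that is at least $\Theta'$ after the previous start. On $G\cap\{\tau>T_N\}$, \eqref{charged} shows that the first $I:=\lfloor T_N/(\Theta+\Theta')\rfloor$ attempts end by time $T_N$, and by the previous step they all fail. Successive conditioning gives
\[
\PP\big(G\cap\{\tau>T_N\}\big)\le\big(1-N^{-k(\kappa+\zeta)}/C\big)^I\le\exp\Big(-\frac{N^\zeta}{C\log N}\Big).
\]
By \eqref{agree}, with probability at least $1-N^{-a}$ we have $\tau_\delta=\tau\le T_N\le N^{k\kappa+\varepsilon}$.

At this time $|\bM^m-c^m|\le\delta$ and $|c^m-b_m(\bM^{-m})|\le\eta\le\delta$ for all $m$. By \eqref{delta} there is $x^*\in\NE$ with $|\bM-x^*|\le\varepsilon/2$. Therefore $\frac1N\sum_i|X^{m,i}_{\tau_\delta}-x^*_m|\le2\delta+\varepsilon/2\le\varepsilon$ for every $m$. \qed

\section{Proof of Corollary \ref{cor}}\label{sec:cor}

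Fix $x^*\in\NE$ and $J\subseteq[M]$. Let $\tilde z$ denote $z$ with $z^j$ replaced by $x_j^*$ for all $j\in J$. The solution of $\dot z=\lambda(b(\tilde z)-z)$ solves \eqref{BR} with the continuous control $u=\tilde z-z$, which vanishes outside $J$. So $J$ is a pilot set if this solution always tends to $x^*$.

\step{Part (a)} A two-player game is a ring game. In a ring game take $J=\{1\}$. Then $z^2\to x_2^*$, hence $z^3\to x_3^*$, and so on around the ring, ending with $z^1\to x_1^*$. For \ref{A3}, suppose that $z^m$ is constant on $(-\infty,0]$. Then $\dot z^{m+1}=\lambda(y-z^{m+1})$ with $y$ constant, and the only solution bounded on $(-\infty,0]$ is $z^{m+1}\equiv y$. Going around the ring, $z$ is constant. Theorem \ref{thm:main} applies with $k=1$.

\step{Part (b)} Take $J=[M]\setminus\{m\}$. Then $b_m(\tilde z^{-m})=x^*_m$, so $z^m\to x_m^*$. Thus $b(\tilde z)\to x^*$ and $z\to x^*$. Theorem \ref{thm:main} applies with $k=M-1$.

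\step{Part (c)} The new game satisfies \ref{A1} and \ref{A2}, with best responses $b^P_m(y)=b_m(y)+e^{-|y|^2}P_m(y)$. Put $f(x):=\lambda(b^P(x)-x)$. Fix $m$ and all $P_j$ with $j\ne m$. The open set $O:=\{x:f^{-m}(x)\ne0\}$ does not depend on $P_m$. For $x\in O$, let $F(x,P_m)\in\RR^{(M+1)d}$ list the time derivatives of $z^m$ of orders $1,\dots,M+1$ at time $0$, where $\dot z=f(z)$ and $z_0=x$.

By induction, the derivative of order $j+1$ equals
\[
\lambda\,D^jb^P_m(x_{-m})\big[f^{-m}(x),\dots,f^{-m}(x)\big]
\]
plus terms that involve $P_m$ only through derivatives of $b_m^P$ of order less than $j$ at $x_{-m}$. The derivatives of $b^P_m$ of order at most $M$ at $x_{-m}$ are affine coordinates on the space of $P_m$. Since $f^{-m}(x)\ne0$, this triangular structure makes $F$ a submersion.

Hence $F^{-1}(0)$ has codimension $(M+1)d>\dim O$, and its projection to the space of $P_m$ is a null set. For $P_m$ outside this set, a solution with constant $z^m$ never meets $O$, so it is constant. Fubini's theorem and a union over $m$ give \ref{A3} for almost every tuple. \qed

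\section{Proof of Theorem \ref{thm:trap}}\label{sec:trap}

Let $\Gamma'$ be the closed $\varepsilon_0$-neighborhood of $\Gamma$. Its points have distance at least $\varepsilon_0$ from $\NE$. Take $\delta$ so small that $\max_m|x_m-b_m(x_{-m})|>2\delta$ on $\Gamma'$. Then, for probability measures with mean vector $Z$,
\begin{equation}\label{spread}
Z\in\Gamma'\ \text{ and }\ \max_m|c^m-b_m(Z^{-m})|\le\delta\quad\Longrightarrow\quad\text{the spread exceeds }\delta .
\end{equation}
Once $\zeta$ and $A$ are fixed as in Section \ref{sec:bulk}, there is $h_0>0$ such that every $h_0$-flow on $[0,1]$ with zero control satisfies
\begin{equation}\label{stay}
Z_0\in\Gamma\quad\Longrightarrow\quad Z_1\in\Gamma\ \text{ and }\ Z_t\in\Gamma'\text{ for all }t\in[0,1].
\end{equation}
Indeed, by Lemma \ref{lem:comp}, the means of a sequence of counterexamples would converge uniformly, along a subsequence, to a best-response trajectory starting in $\Gamma$. That trajectory stays in $\Gamma$ and ends in its interior, which is a contradiction.

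\step{The mean-field dynamics} Fix an admissible $\zeta$. Take $L$ from Lemma \ref{lem:refill} with $\Lambda=2R_1$, and let $\rA'$ be the annulus in that lemma. Put $\eta:=\min\{\delta,h_0,1/L\}$, and take $r,q$ from \ref{A2} applied to $\eta/2$. Let
\[
t_*:=\inf\big\{t\ge0:\ \max_m|\overline c^m_t-b_m(\overline\bM^{-m}_t)|\ge\eta\big\},
\]
and suppose that $t_*<\infty$. We claim that there is $\pi_1>0$, independent of $\alpha$ and $t_*$, such that
\begin{equation}\label{mass}
\overline\rho^m_{t_*}(\jp x^{p_1})\le A,\qquad\overline\rho^m_{t_*}(B(z,r))\ge\pi_1\qquad\text{for all }m\in[M],\ |z|\le R .
\end{equation}
Replace $\overline c^m$ by $0$ from time $t_*$ on. This does not change the laws up to $t_*$, and it makes $\overline X^m$ a particle in the sense of \eqref{driven}. The moment bound follows from Lemma \ref{lem:bulk}. If $t_*\le L+1$, the mass bound follows from Lemma \ref{lem:tube} with $\xi\equiv z$, because $\int\chi(|x-z|/r)\diff\rho_0^m$ is positive and continuous in $z$.

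If $t_*>L+1$, put $n:=\lceil t_*\rceil-2\ge L$. By It\^o's formula the laws form an $\eta$-flow with zero control on $[0,n]$. By \eqref{stay} we have $\overline\bM_n\in\Gamma$, so \eqref{spread} and Lemma \ref{lem:refill} give $\overline\rho^m_n(\rA')\ge1/(2L)$. Apply Lemma \ref{lem:pair} at time $n$ to two independent copies of $\overline X^m$. This gives $2\overline\rho^m_{t_*}(B(z,r))\ge\pi_0(2L)^{-2}$ and proves \eqref{mass}.

By \ref{A2} and \eqref{mass},
\[
|\overline c^m_{t_*}-b_m(\overline\bM^{-m}_{t_*})|\le\frac\eta2+\frac{e^{-\alpha q}(A+R)}{\pi_1}<\eta
\]
for $\alpha\ge\alpha_0$. Since the consensus points are continuous, this contradicts the definition of $t_*$. So $t_*=\infty$, the laws form an $\eta$-flow on $[0,\infty)$, and \eqref{stay} gives $\overline\bM_t\in\Gamma'$ for all $t$. This proves (a).

\step{The particle system} Follow Section \ref{sec:main} up to \eqref{agree} with $k=1$, taking $\zeta$ so small that $\kappa-\varepsilon<\kappa'$. That part of the proof makes no use of the plans, so no pilot set is needed and we may take $\eta:=\min\{\delta,h_0,1/L\}$.

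Put $T':=\lceil N^{\kappa-\varepsilon}\rceil\le T_N$. By Lemma \ref{lem:out}, no particle reaches $\ell$ in $[0,T']$, except with probability $CN^{\kappa-\varepsilon-\kappa'}$. The initial laws have a moment of order $\beta>1$, so the Marcinkiewicz--Zygmund inequality gives $\bM_0\in\Gamma$, except with probability $N^{-a}$. On these events and $G$, the empirical measures of the guided system form an $h_0$-flow with zero control on $[0,T']$. By \eqref{stay}, $\bM_t\in\Gamma'$ for $t\le T'$, and by \eqref{spread}, $\tau>T'$. Finally, \eqref{agree} transfers both statements to \eqref{CBO}. This proves (b). \qed

\end{document}
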